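# A Dynamic Haussler Lemma for All Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic Haussler lemma of Shao and Tao (2026) covers a class of Littlestone dimension $d$ by $(C/\delta)^d$ causal experts on one prescribed interval of rounds. We show that a single finite family can cover the class on *every* interval of every infinite instance sequence. The worst-case size of such a family is $\delta^{-(1+o(1))d}$ as $\delta\to0$, uniformly in $d$, so the exponent does not change.

For real-valued classes and every finite $p$, we convert arbitrary dynamic $\ell_p$ covers into covers of all intervals, at a constant multiple of the radius. The overhead is polynomial in the inverse accuracy and nearly linear in the sequential fat-shattering dimension of the dual class. That dimension also gives a lower bound.

The lower bound holds even for covers chosen in hindsight. For a binary class, covering all subintervals of a known sequence of length $T$ takes $O(1)$, $\Theta(\log T)$, or $2^{\Theta(T)}$ vectors. The first case occurs exactly when the Littlestone dimension is finite.

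## 1 Introduction

Does a dynamic cover need to know when the relevant data begin and end? On a sample fixed in advance, Haussler's lemma [Hau95] approximates a binary class $\mathcal H$ to normalized Hamming error $\delta$ by $(C/\delta)^{\operatorname{VCdim}(\mathcal H)}$ vectors. Shao and Tao [ST26] proved the causal counterpart, in which instances arrive one at a time and Littlestone dimension replaces VC dimension. The size of their family is independent of the horizon $T$, but the family itself is not. Its guarantee concerns the average over $[T]$ and says nothing about, for example, the last $\delta T$ rounds.

We ask for accuracy on all intervals at once. Let $\varnothing\ne\mathcal F\subseteq[0,1]^{\mathcal X}$ and $1\le p<\infty$. A *causal expert* is a sequence of maps $g_t:\mathcal X^t\to[0,1]$. A *window* is a nonempty finite interval of rounds. A family $\mathcal G$ of causal experts is a *window cover* at accuracy $\varepsilon$ if

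$$
\forall x\in\mathcal X^{\mathbb N}\ \ \forall\text{ windows }W\ \ \forall f\in\mathcal F\ \ \exists g\in\mathcal G:\qquad
\frac1{|W|}\sum_{t\in W}|g_t(x_{1:t})-f(x_t)|^p\le\varepsilon^p. \tag{1}
$$

The witnessing expert may depend on the window, but it must serve throughout that window. We compare three covering numbers.

- $N_p^{\rm win}(\mathcal F,\varepsilon)$ is the least size of a window cover.
- $N_p^{\rm dyn}(\mathcal F,\varepsilon)$ is the supremum over $T$ of the least size of a family satisfying (1) for the single window $W=[T]$. This is the quantity bounded in [ST26].
- $N_p^{\rm off}(\mathcal F,\varepsilon,T)$ is the least $K$ such that, for every $x_{1:T}$, some $K$ vectors in $[0,1]^T$ meet the requirement in (1) for all $W\subseteq[T]$ and $f\in\mathcal F$. The vectors may be chosen after seeing the whole sequence.

The first is at least as large as the other two. The subscript "bin" indicates a binary class, binary predictions, and $p=1$.

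It is not evident that $N^{\rm win}$ is finite for any interesting infinite class. Restarting a dynamic cover at every dyadic scale handles the windows in $[T]$ at the cost of a factor $\log T$. For thresholds on the line, that growth is necessary even in hindsight. A finite window cover must make the same experts useful at infinitely many scales.

### 1.1 Our Contributions

Let $\mathcal F^*=\{f\mapsto f(x):x\in\mathcal X\}$ be the dual class, and let $\operatorname{sfat}$ denote sequential fat-shattering dimension. Throughout, $C$ is a universal constant whose value may change.

**Theorem 1 (From one window to all windows).** *Let $1\le p<\infty$, $0<\varepsilon<1/2$, and $d^*=\operatorname{sfat}_\varepsilon(\mathcal F^*)$. Then*

$$
N_p^{\rm win}(\mathcal F,168\varepsilon)\le C\,N_p^{\rm dyn}(\mathcal F,\varepsilon)\,\frac{d^*+1}{\varepsilon^{3p}}\,\log^3\frac{d^*+2}{\varepsilon^p}.
$$

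*In the other direction,*

$$
N_p^{\rm win}(\mathcal F,\varepsilon)\ge\max\bigl\{N_p^{\rm dyn}(\mathcal F,\varepsilon),\ 4\varepsilon^2\operatorname{sfat}_{4\varepsilon}(\mathcal F^*)\bigr\}.
$$

Thus, for every class, $\log N^{\rm win}$ is determined by $\log N^{\rm dyn}+\log(d^*+1)$, up to constant factors, a constant change of scale, and an additive $O(p\log(1/\varepsilon))$.

The overhead in Theorem 1 adds a constant to the exponent. For binary classes, a second construction removes that loss.

**Theorem 2 (Sharp exponent).** *If $\operatorname{Ldim}(\mathcal H)=d$ with $1\le d<\infty$, and $0<\delta<1/4$, then*

$$
N_{\rm bin}^{\rm win}(\mathcal H,\delta)\le\min\left\{\Bigl(\frac C\delta\Bigr)^{d+4},\ \Bigl(\frac{C^d\log^6(1/\delta)}{\delta}\Bigr)^{d}\right\}.
$$

*Consequently, as $\delta\to0$ and uniformly in $d\ge1$,*

$$
\sup_{\operatorname{Ldim}(\mathcal H)=d}N_{\rm bin}^{\rm win}(\mathcal H,\delta)=\delta^{-(1+o(1))d}.
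$$

On one window, hindsight enlarges the collection of classes with bounded covers from Littlestone classes to VC classes. On all windows, it does not enlarge the collection at all.

**Theorem 3 (Trichotomy in hindsight).** *Fix a binary class $\mathcal H$ and $0<\delta<1/4$. As $T\to\infty$,*

$$
N_{\rm bin}^{\rm off}(\mathcal H,\delta,T)=
\begin{cases}
O(1),&\operatorname{Ldim}(\mathcal H)<\infty,\\
\Theta(\log T),&\operatorname{VCdim}(\mathcal H)<\infty=\operatorname{Ldim}(\mathcal H),\\
2^{\Theta(T)},&\operatorname{VCdim}(\mathcal H)=\infty.
\end{cases}
$$

This characterizes online learnability by a covering property of fixed sequences, with no causality requirement. Finally, the two causal covering numbers are polynomially equivalent for each individual binary class.

**Corollary 4.** *For every binary class $\mathcal H$ and every $0<\delta<1/4$,*

$$
N_{\rm bin}^{\rm dyn}(\mathcal H,\delta)\le N_{\rm bin}^{\rm win}(\mathcal H,\delta)\le N_{\rm bin}^{\rm dyn}(\mathcal H,\delta/336)^{C}.
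$$

We do not know whether the logarithmic factor in Theorem 2 can be removed. We do not claim that the power $3p$ in Theorem 1 is optimal, or that the experts can be computed efficiently.

### 1.2 Historical Context and Related Work

The table compares guarantees for a binary class of Littlestone dimension $d$.

| Work | Rounds covered | Type of cover | Size |
|---|---|---|---|
| [Hau95] | one window | hindsight | $(C/\delta)^{\operatorname{VCdim}}$ |
| [BPS09] | all windows in $[T]$ | causal, exact | $\sum_{i\le d}\binom Ti$ |
| [ABD+21] | one window | causal, fractional | $(C/\delta)^d$ |
| [ST26] | one window | causal | $(C/\delta)^d$ |
| [ST26] with restarts | all windows in $[T]$ | causal | $(C/\delta)^d\log T$ |
| **This work** | **all windows in $\mathbb N$** | **causal** | $\delta^{-(1+o(1))d}$ |

**Sequential covering.** Sequential covers were developed in [BPS09, RST15], and fractional versions in [ABD+21, BDR21]. The closest work is [ST26]. We use its upper and lower bounds. We also use its idea of holding spare copies of an accurate predictor until a continuation is needed. Here the spare copies must be returned and reused indefinitely. We have not found property (1) studied before.

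**Guarantees on intervals.** Restarts on geometric intervals are standard for adaptive regret [HS09, DGS15], and they keep logarithmically many copies of a base algorithm active. Averages of one bounded sequence can fluctuate at only a few scales around a typical round. This underlies selective prediction [Dru13, QV19] and the local repetition lemma of [FKT17]. Lemmas 9 and 11 express a related principle for an entire class. Their proofs use offset symmetrization in the style of [RS14]. Lemma 8 uses the stopping-time iteration of John and Nirenberg [JN61].

**Online hitting sets.** Lemma 10 adapts the weight doubling and potential-based rounding of [AAA+09], with weights on version spaces in place of points. Its minimax step follows an idea of [HLM21].

## 2 Technical Overview

**Sharing experts between scales.** After a reduction to a tree of nested intervals, a short interval first tries to use predictions already maintained for a longer one. Only if these are inadequate does it open a new *session*, with its own predictions. Sessions may be nested arbitrarily deeply. We show, however, that deep nesting occupies an exponentially small fraction of any session. It therefore suffices to keep the deepest few sessions running and suspend the others.

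**Why the dual dimension appears.** In the first construction, a session opens when two functions that were close on a reference block become far apart. Suppose that this happens at many scales around a random round $t$. At each of those scales, evaluating the two functions at $x_t$ helps to decide whether $t$ lies in the reference block. The instance $x_t$ would then correlate with many random branchings of a tree labeled by functions. Bounded dual dimension rules this out.

**Recovering the exponent.** For a binary class, we maintain a list of points that hits every set on which a target often differs from a default predictor. Each point defines a subclass of smaller dimension, which we cover recursively. Two facts keep the cost near $1/\delta$ per unit of dimension. First, a list of roughly $1/\delta$ points can serve all scales of a session. Second, only about a $\delta$ fraction of the experts leave the default prediction in any round, so many spare experts always have an accurate past.

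## 3 Definitions and Basic Reductions

### 3.1 Dimensions and Known Results

As in [ST26], $\operatorname{sfat}_\eta(\mathcal F)$ is the largest depth of a complete binary tree of instances and thresholds on which each sign path is realized by some $f\in\mathcal F$ with margin at least $\eta/2$. For binary classes and $0<\eta\le1$, it equals $\operatorname{Ldim}$. We set $\operatorname{Ldim}(\varnothing)=-1$. If both fibers of a binary class at a point have dimension at least $r\ge0$, then the class has dimension at least $r+1$.

**Fact 5.**

(a) [ST26] *For $0<\varepsilon<1/2$, we have $N_p^{\rm dyn}(\mathcal F,\varepsilon)\le(C/\varepsilon^p)^{\operatorname{sfat}_{\varepsilon/32}(\mathcal F)}$. For each $d\ge1$, some binary class $\mathcal H_d$ of Littlestone dimension $d$ satisfies $N_1^{\rm dyn}(\mathcal H_d,\delta)>(4\delta)^{-d}$ for all $0<\delta<1/4$.*

(b) [ST26, pointwise schedule cover; BPS09 for binary classes] *If $\operatorname{sfat}_\eta(\mathcal F)\le r$, there are at most $(2m+1)^r$ causal experts such that, on every sequence of length at most $m$, each target is within $\eta$ of one expert in all rounds. For binary classes, the experts can be taken binary and the agreement exact.*

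(c) [HL26] *Every binary class satisfies $\operatorname{Ldim}(\mathcal H^*)\le\frac32\,9^{\operatorname{Ldim}(\mathcal H)}$. The same holds with $\mathcal H$ and $\mathcal H^*$ exchanged.*

We apply (b) to dual classes and call the resulting experts *dual rules*. A dual rule answers queries $f_1,f_2,\ldots\in\mathcal F$ in order. For each query sequence and each instance $x$, some rule *tracks* $x$: its $j$th answer is within $\eta$ of $f_j(x)$ for every $j$.

For a set of rounds or a list of instances $I$, we write $\|\cdot\|_I$ for the normalized $\ell_p$ norm on $I$. Rounding predictions at $1/2$ gives

$$
N_{\rm bin}^{\rm win}(\mathcal H,2\varepsilon)\le N_1^{\rm win}(\mathcal H,\varepsilon). \tag{2}
$$

**Lemma 6 (Maximal inequality).** *Let $a>0$. For each $e$ in a finite set $\mathcal E$, let $(Y_j^e)_j$ be a finite sequence of bounded variables adapted to a common filtration. Suppose that $Y_j^e\le a$ and $\mathbb E_{j-1}(Y_j^e)^2\le-a\,\mathbb E_{j-1}Y_j^e$. Then $\mathbb E\max_e\sum_jY_j^e\le a\log|\mathcal E|$.*

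*Proof.* Since $\exp(y)\le1+y+y^2$ for $y\le1$, we have $\mathbb E\exp(\sum_jY_j^e/a)\le1$. Sum over $e$ and apply Jensen's inequality. ∎

**Finiteness.** In proving upper bounds, we may assume that $\mathcal X$, $\mathcal F$, and the horizon $T$ are finite, provided the bound does not depend on their sizes. Indeed, the $K$-tuples of causal experts form a compact product space. Each sequence, window, and target imposes a closed condition on this space. Finitely many such conditions involve only finitely many instances, targets, and rounds. Restricting the class or its domain increases neither its dimensions nor $N^{\rm dyn}_p$. The finite intersection property therefore gives the general case.

### 3.2 From Windows to Grids

Let $B\ge16$ be a power of $16$. A *grid* is a complete $B$-ary tree of intervals in which each internal interval is divided into $B$ consecutive *blocks* of equal length. We call the internal intervals *nodes*, and write $I^-$ for the first half of a node $I$.

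A family of causal experts *serves* a grid with loss $\theta$ if, for every instance sequence on the root interval, every node $I$, and every target $f$, some expert satisfies

$$
\sum_{t\in I^-}|g_t-f(x_t)|^p\le\theta|I|.
$$

**Lemma 7 (Shifted grids).** *If every grid can be served with loss $\theta$ by $K$ experts, then $N_p^{\rm win}(\mathcal F,(8\theta)^{1/p})\le5K\log_2B$.*

*Proof.* Fix integers $0\le a<\log_2B$ and $0\le u\le4$, and put $\ell_k=2^aB^k$. For each $k\ge0$, partition the integers into intervals of length $\ell_k$ whose left endpoints are congruent to $u(\ell_k-\ell_0)/5$ modulo $\ell_k$. Since $5$ divides $B-1$, these offsets are integers and the partitions are nested.

Truncate at a level with $\ell_k\ge8T$. This gives disjoint grids, which the same $K$ experts serve one after another. Use a dummy instance outside $[T]$. Over all $(a,u)$, we obtain $5K\log_2B$ experts.

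Suppose that $|W|\ge B$. Choose $a,k$ with $4|W|\le\ell_k<8|W|$; then $k\ge1$. Over the five values of $u$, consecutive left endpoints at level $k$ are at most $(\ell_k+4\ell_0)/5\le\ell_k/4$ apart. Hence $W\subseteq I^-$ for some node $I$ of length $\ell_k$. Some expert then has loss at most $8\theta|W|$ on $W$.

To include shorter windows, use horizon $BT$, feed each instance $B$ times, and average each expert's $B$ predictions. This preserves causality and, by convexity, accuracy. ∎

### 3.3 Sessions and Recycling

On each instance sequence, our constructions produce a rooted tree of intervals called *sessions*. The children of a session are disjoint subintervals of it. A session is announced before its first round and runs $K$ *streams* of causal predictions while it lasts. Each node $I$ of the grid is *assigned* to a session $S\supseteq I$ in such a way that

$$
\text{every child session of }S\text{ that meets }I\text{ is contained in }I. \tag{3}
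$$

**Lemma 8 (Recycling).** *Suppose that, for every nonroot session $S$, the sessions $m$ generations below $S$ cover at most half of $S$. Put $L=m\log_2B+1$. There are $LK$ causal experts such that, for every node $I$, each stream of the session of $I$ is copied by a single expert on all but $|I|/B$ rounds of $I$.*

*The experts form $L$ banks of size $K$. In each round, a bank either copies the streams of one session or is idle. Idle predictions may be chosen freely.*

*Proof.* Bank $\ell$ copies the deepest session that contains the current round and has depth congruent to $\ell$ modulo $L$. It is idle if there is none.

Let $I$ be assigned to $S$. The bank of $S$ stops copying $S$ only inside sessions $L$ generations below it. By iterating the hypothesis, these cover at most a $2^{-\log_2B}=1/B$ fraction of each child of $S$. The children that meet $I$ are disjoint and, by (3), contained in $I$. ∎

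## 4 Frozen Covers and the General Upper Bound

Fix $p,\varepsilon,d^*$ as in Theorem 1, and put $N=N_p^{\rm dyn}(\mathcal F,\varepsilon)$. Assume that $N$ and $d^*$ are finite. Let $B$ be the least power of $16$ with $B\ge\varepsilon^{-p}$, and fix a grid.

### 4.1 Reference Blocks and Firing

Each session has a *reference list* of instances. The root session is the root interval. Its reference list consists of a dummy instance, repeated once for every round of that interval. The root node is assigned to the root session.

Let $I$ be a node assigned to a session $S$ with reference list $R$. After each of the first $B/2$ blocks of $I$, test whether some $\phi=|f-f'|$, with $f,f'\in\mathcal F$, satisfies

$$
\|\phi\|_R\le4\varepsilon
\qquad\text{and}\qquad
\sum_{t\in I\text{ seen so far}}\phi(x_t)^p>(16\varepsilon)^p|I|. \tag{4}
$$

At the first successful test, $I$ *fires*. We record one such pair as its *witness* and stop testing $I$. The remaining rounds of $I$ become a child session $S_I$ of $S$, whose reference list is the first block of $I$. Among the blocks of $I$ that are nodes, those inside $S_I$ are assigned to $S_I$ and the others to $S$. If $I$ never fires, all are assigned to $S$.

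We have $|S_I|\ge|I|/2$. If $I'\subsetneq I$ are both assigned to $S$ and $I$ fires, then $I'$ ends before $S_I$ begins. Hence the children of $S$ are disjoint and (3) holds.

### 4.2 Deep Nesting Is Rare

**Lemma 9.** *Let $n=\lceil C_0B^2(d^*+1)\log(B(d^*+2))\rceil$, where $C_0$ is a sufficiently large universal constant. For every firing node $I_1$, at most a quarter of its rounds lie in $n$ or more firing nodes contained in $I_1$.*

*Proof.* Fix the instance sequence, and let $\pi$ be the fraction in question. Partition each firing node $I$ into *parts*: the maximal firing nodes strictly inside $I$, and a *terminal* singleton for each remaining round. Every part lies in one block of $I$.

*A random descent.* Starting at $I_1$, perform up to $n$ steps. At step $j$:

1. Independently for each $c\in[B]$, draw a uniform round of block $c$ of $I_j$, and let $J_c$ be its part.
2. Draw $b$ uniformly from $[B]$, and put $I_{j+1}=J_b$.

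Stop early upon reaching a terminal part. Finally, draw $t$ uniformly from the last part reached. Conditional on the steps before $j$, the round $t$ is uniform in $I_j$. In particular, all $n$ steps are performed with probability $\pi$.

Call $c$ *active* at step $j$ if $J_c$ is a firing node inside $S_{I_j}$. Block $1$ is never active. If $c$ is active, then $J_c$ is assigned to $S_{I_j}$, because no node strictly between $J_c$ and $I_j$ fires. Its witness $\phi_c$ therefore satisfies

$$
\|\phi_c\|_{J_c}>16\varepsilon,
\qquad
\|\phi_c\|_{\text{first block of }I_j}\le4\varepsilon. \tag{5}
$$

Let $\kappa_j$ be the fraction of active blocks, with $\kappa_j=0$ if step $j$ is not performed. At each performed step, block $b$ lies in $S_{I_j}$ with probability at least $1/2$. In that case it is active unless $J_b$ is terminal, which happens at most once. Thus

$$
\mathbb E\sum_j\kappa_j\ge n\pi/2-1. \tag{6}
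$$

*Querying the dual class.* Before drawing $b$, submit the two functions of every active witness as queries. There are at most $2Bn$ queries in total. Fact 5(b), with $\eta=\varepsilon$, supplies at most $(4Bn+1)^{d^*}$ dual rules.

For a rule $e$, let $v_c\in[0,1]$ be the absolute difference of its two answers for block $c$. Put $v_c=0$ for inactive blocks, and define

$$
Y_j^e=v_b^p-2\cdot\mathbf 1\{b=1\}\sum_cv_c^p .
$$

Set $Y_j^e=0$ if step $j$ is not performed. Write $\sigma=B^{-1}\sum_cv_c^p$. Over the choice of $b$, the mean of $Y_j^e$ is $-\sigma$, and its second moment is at most $\sigma+4B\sigma^2\le5B\sigma$. Lemma 6 gives

$$
\mathbb E\max_e\sum_jY_j^e\le5Bd^*\log(4Bn+1). \tag{7}
$$

*The rule that tracks $x_t$.* This rule has $|v_c-\phi_c(x_t)|\le2\varepsilon$ for every active block at every step. Using $(y+z)^p\le2^{p-1}(y^p+z^p)$, its increment at step $j$ is at least

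$$
\mathbf 1\{b\text{ active}\}\bigl(2^{1-p}\phi_b(x_t)^p-(2\varepsilon)^p\bigr)
-2^p\,\mathbf 1\{b=1\}\sum_{c\text{ active}}\bigl(\phi_c(x_t)^p+(2\varepsilon)^p\bigr).
$$

Condition on the earlier steps and on $J_2,\ldots,J_B$. These determine the active blocks and their witnesses. Given $b=c\ge2$, the round $t$ is uniform in $J_c$. Given $b=1$, it is uniform in the first block of $I_j$. By (5), the displayed expression has conditional mean at least

$$
\kappa_j\varepsilon^p\,(2\cdot8^p-2^p-8^p-4^p)\ge\kappa_j\varepsilon^p\ge\kappa_j/B.
$$

Together with (6) and (7), this yields $n\pi/2-1\le5B^2d^*\log(4Bn+1)$. For large $C_0$, it follows that $\pi\le1/4$. ∎

Since $|S_I|\ge|I|/2$, the hypothesis of Lemma 8 holds with $m=n$.

### 4.3 The Streams of a Session

Let $S$ have reference list $R$. Take a dynamic cover of size $N$ at accuracy $\varepsilon$ and horizon $2|R|$. Feed it $R$, obtaining prediction vectors $u_1,\ldots,u_N$. Let $f_i\in\mathcal F$ be a function closest to $u_i$ on $R$. We regard $f_i$ as a frozen version of expert $i$.

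The length of every node $I$ assigned to $S$ divides $|R|$. For each such $I$, define $g_i^I$ by resuming expert $i$ from the end of $R$, feeding it each instance of $I$ exactly $|R|/|I|$ times, and averaging its predictions. These streams are causal. By the covering property and convexity, every $f\in\mathcal F$ has an index $i$ with

$$
\|f-u_i\|_R^p+\|f-g_i^I\|_I^p\le2\varepsilon^p,
\qquad\text{and hence}\qquad
\|f-f_i\|_R\le4\varepsilon. \tag{8}
$$

The session runs $NB$ streams, indexed by $(i,k)\in[N]\times[B]$. By default, stream $(i,k)$ predicts $f_i(x_t)$. When a node $I$ assigned to $S$ fires, it *borrows* the column $k$ that has been borrowed for the fewest rounds since $I$ began. During $S_I$, each stream $(i,k)$ in that column follows $g_i^I$. The children of $S$ are disjoint, so at most one column is borrowed at a time.

*Proof of the upper bound in Theorem 1.* Fix a node $I$ assigned to $S$ and a target $f$, and choose $i$ as in (8). If $I$ fires, let $k$ be its column. Otherwise, let $k$ be the column borrowed least during $I^-$. The loss of stream $(i,k)$ on $I^-$ has four contributions.

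- Rounds in which another node borrows column $k$ contribute at most $|I|/B$.
- Default predictions through the last unsuccessful test contribute at most $(16\varepsilon)^p|I|$. This follows from (4) and (8), applied to $\phi=|f-f_i|$.
- The block ending with the successful test, if any, contributes at most $|I|/B$.
- The rounds of $S_I$, if any, contribute at most $2\varepsilon^p|I|$, by (8).

Lemma 8 adds at most $|I|/B$. Thus $(n\log_2B+1)NB$ experts serve the grid with loss $(16^p+5)\varepsilon^p\le(21\varepsilon)^p$. Lemma 7 gives accuracy $168\varepsilon$ with $5NB(n\log_2B+1)\log_2B$ experts. Since $B<16\varepsilon^{-p}$, this is the stated bound. ∎

## 5 Online Hitting and Multiscale Nets

Let $\mathcal A$ be a nonempty system of subsets of a finite domain $\mathcal X$. Suppose that its Littlestone dimension and dual Littlestone dimension are both at most $D$, where $D\ge1$.

### 5.1 Hitting Requests with Bounded Overlap

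**Lemma 10.** *Let $n\ge2$ and $\lambda=C_1D\log(Dn)$, where $C_1$ is a sufficiently large universal constant. There is a deterministic online rule that receives up to $n$ requests from $\mathcal A$ and selects a possibly empty list of points after each. If every request avoids all previously selected points, then:*

1. *at most $11\lambda^2n$ points are selected;*
2. *every point of $\mathcal X$ lies in at most $\lambda$ requests, counted with multiplicity.*

*Proof.* We use the following device twice. Let $\mathcal C$ be a finite binary class of dimension at most $D$, and let $M\ge2$. Maintain nonnegative weights $w_U$ on the nonempty subclasses $U\subseteq\mathcal C$, starting with unit weight on $\mathcal C$. Weight sent to the empty class is discarded. Write $|w|$ for the total weight, and put

$$
\Phi(c)=\sum_{U\ni c}w_UM^{-\operatorname{Ldim}(U)} .
$$

Initially $\Phi(c)\ge M^{-D}$, and always $\Phi(c)\le|w|$.

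Let $U_q^0,U_q^1$ be the fibers of $U$ at a query $q$. Say that $U$ *votes* for $q$ if $\operatorname{Ldim}(U_q^1)=\operatorname{Ldim}(U)$. In that case $U_q^0$ has smaller dimension than $U$. A *$\beta$-boost* at $q$ simultaneously adds $\beta w_U$ to each voter $U$, and adds $\beta w_U/M$ to $U_q^1$ for each nonvoter $U$. A boost has three effects:

- no value of $\Phi$ decreases;
- $\Phi(c)$ is multiplied by at least $1+\beta$ whenever $c(q)=1$;
- $|w|$ increases by at most $\beta(v+|w|/M)$, where $v$ is the total weight of the voters.

*Step 1: an increasing measure.* Take $\mathcal C$ to be the points of $\mathcal X$, viewed as functions on $\mathcal A$, and take $M=n$. Call $U$ *settled* if some probability measure $\mu_U$ on $\mathcal X$ gives mass at least $1/2$ to every set for which $U$ votes. Fix one such measure for each settled $U$. A class of dimension zero is settled, using a point mass at one of its members.

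If $U$ is not settled, the minimax theorem gives a distribution over the sets $A$ for which $U$ votes, under which each point lies in $A$ with probability below $1/2$. Redistribute the weight of $U$ over the classes $U\setminus A$ according to this distribution. These classes have smaller dimension and $M\ge2$, so no value of $\Phi$ decreases. The total weight does not increase. Doing this in decreasing order of dimension leaves weight only on settled classes.

Perform this redistribution initially. At each request $A$, perform a $1$-boost at $A$ and redistribute again. The weight of a settled class never decreases, so the measure $\nu=\sum_Uw_U\mu_U$ only increases.

Suppose that every request satisfies $\nu(A)\le1$ on arrival. Its voters then have weight at most $2$. Hence each request multiplies $|w|+2n$ by at most $1+1/n$, and

$$
\nu(\mathcal X)=|w|\le e(2n+1)-2n\le5n. \tag{9}
$$

A point $x$ lying in $k$ requests has $2^kn^{-D}\le\Phi(x)\le5n$. Therefore $k\le\lambda$.

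*Step 2: selecting points.* Use a second system of weights, with $\mathcal C=\mathcal A$ and $M=5n\lambda$. After each request, split the part of $\lambda\nu$ not yet processed into atoms $(x,\beta)$ of mass $0<\beta\le1$. By (9), their total mass over all requests is at most $M$. As long as some set of $\mathcal A$ avoids the selected points, process the next atom as follows.

- If the voters for $x$ have weight below $|w|/M$, perform a $\beta$-boost at $x$. This multiplies $|w|$ by at most $1+2\beta/M$.
- Otherwise select $x$. Remove the weight of each voter $U$ and give weight $w_U/M$ to $U_x^0$, simultaneously for all voters. This multiplies $|w|$ by at most $1-1/(2M)$. It does not decrease $\Phi(A)$ when $x\notin A$.

Suppose that $k$ points have been selected, that $A$ avoids them, and that the processed atoms in $A$ have total mass $m_A$. Since $1+\beta\ge2^\beta$,

$$
2^{m_A}M^{-D}\le\Phi(A)\le|w|\le\exp\bigl(2-k/(2M)\bigr).
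$$

For large $C_1$, we have $2+D\log M\le\lambda\log2$. Hence $m_A\le\lambda$ and $k\le2M\lambda$.

The bound on $k$ shows that at most $10\lambda^2n+1$ points are ever selected. The bound on $m_A$ shows that the next request satisfies $\nu(A)\le1$. The first request satisfies this too, since initially $\nu(\mathcal X)\le1$. The supposition in Step 1 therefore holds by induction on the requests. ∎

### 5.2 A Stack of Requests

Fix a grid with branching $B$. Choose an even $n=O(BD^2\log^2(BD))$ for which the value of $\lambda$ in Lemma 10 satisfies $n\ge36B\lambda^2$. Then $\lambda=O(D\log(BD))$, and we may assume that $\lambda\ge D\log(2n+1)$. Put

$$
Q=\lceil11\lambda^2n\rceil\ge B.
$$

We now define a different system of sessions, each of which is a node. Every session keeps a stack of requests, initially empty. Its *net* is the ordered list of points selected by Lemma 10 on the current stack, read from bottom to top. Pushing a request extends the net. Popping it restores the previous net.

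The root node opens the root session and is assigned to it. The nodes then act as follows.

1. When a nonroot node $I$ begins, inspect the stack of its parent's session. If that stack has fewer than $n/2$ requests, assign $I$ to that session. Otherwise, $I$ opens a child session and is assigned to it.
2. After each of the first $B/2$ blocks of a node $I$, run the following test in its session. While some $A\in\mathcal A$ avoids the net and contains $x_t$ for more than $|I|/B$ of the rounds of $I$ seen so far, push $A$.
3. When $I$ ends, pop its requests.

A node runs a test only when none of its descendants is in progress, so the stack order is respected.

Each node pushes fewer than $n/2$ requests. Otherwise, at the moment of its $(n/2)$th push, the stack would have fewer than $n$ requests. By averaging over $I$, some $x_t$ would lie in more than $n/(2B)>\lambda$ of them, contrary to Lemma 10. Thus every test terminates, every stack has at most $n$ requests, and every net has at most $Q$ points.

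No node inside a child session of $S$ is assigned to $S$. Hence the children of $S$ are disjoint and (3) holds.

**Lemma 11.** *The children of every session $S$ cover at most half of $S$.*

*Proof.* Fix the instance sequence. Draw $t$ uniformly from $S$, and let $\pi$ be the probability that $t$ lies in a child session.

Let $I_1=S\supset I_2\supset\cdots$ be the nodes assigned to $S$ that contain $t$. Truncate this chain at the first $j$, if any, for which $I_1,\ldots,I_j$ push at least $n/2$ requests in total during their lifetimes. The resulting chain has at most $n$ requests. It has at least $n/2$ whenever $t$ lies in a child session.

Whether a node containing $t$ belongs to the chain depends only on that node and its ancestors. Hence, given $I_j$, the round $t$ is uniform in $I_j$. Let $y_j$ count the requests of $I_j$ that contain $x_t$. Each of those requests contains $x_t$ with conditional probability above $1/B$, so

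$$
\mathbb E\sum_jy_j\ge\frac{n\pi}{2B}. \tag{10}
$$

Put $b_j=\mathbf 1\{t\notin I_j^-\}$. If $b_j=1$, all requests of $I_j$ are on the stack of $S$ at round $t$. Lemma 10 therefore gives $\sum_jb_jy_j\le\lambda$. It also gives $y_j\le\lambda$ for every $j$.

Submit the requests of $I_1,I_2,\ldots$ to the at most $(2n+1)^D$ exact dual rules from Fact 5(b). For a rule $e$, let $v_j^e$ be the smaller of $\lambda$ and the number of ones it answers on the requests of $I_j$. This number is determined by $I_j$, whereas $b_j$ is a fair bit given $I_j$. Thus $Y_j^e=v_j^e(1-4b_j)$ has conditional mean $-v_j^e$ and conditional second moment $5(v_j^e)^2\le5\lambda v_j^e$.

The rule that tracks $x_t$ has $v_j^e=y_j$ for all $j$. Lemma 6 yields

$$
\mathbb E\sum_jy_j\le4\lambda+5\lambda D\log(2n+1)\le9\lambda^2.
$$

Comparison with (10) gives $\pi\le18B\lambda^2/n\le1/2$. ∎

Lemma 8 therefore applies with $m=1$ and $L=\log_2B+1$.

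## 6 Sparse Disagreement and Expert Counting

Let $\mathcal H$ have Littlestone dimension at most $d$ and dual Littlestone dimension at most $d^*$. Put $D=d+2d^*+1$. Fix a grid, and take $Q$ and $L$ from Section 5.

For $V\subseteq\mathcal H$ and $s:\mathcal X\to\{0,1\}$, write $V[x]=\{h\in V:h(x)\ne s(x)\}$. Call $s$ an *$r$-center* of $V$ if $\operatorname{Ldim}(V[x])\le r-1$ for all $x$. Every class of dimension at most $r$ has an $r$-center: choose at each point a label whose fiber has maximal dimension, as in the standard optimal algorithm [Lit88].

**Proposition 12.** *Let $s$ be an $r$-center of $V\subseteq\mathcal H$, and put $K_r=(3LQ)^r$. There is a list of $K_r$ binary experts that serves the grid for $V$ with loss $4r/B$. Moreover, in every round of every sequence, at most $K_r/Q$ of them disagree with $s(x_t)$.*

*Proof.* We use induction on $r$. If $V$ is empty or $r=0$, then $V\subseteq\{s\}$, and copies of $s$ suffice. Otherwise put $K=K_{r-1}$ and

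$$
A_h=\{x:h(x)\ne s(x)\},\qquad\mathcal A=\{A_h:h\in V\}.
$$

The Littlestone dimension of $\mathcal A$ is at most $d$. Splitting the points according to $s(x)$ expresses its dual as a union of two classes of dimension at most $d^*$. Such a union has dimension at most $2d^*+1$: run an optimal learner for the first class, and switch to one for the second after $d^*+1$ mistakes. We may therefore run the sessions of Section 5.2 for $\mathcal A$.

*Subclasses and their centers.* For a net $z_1,\ldots,z_k$, define

$$
V_j=V[z_j]\setminus\bigcup_{i<j}V[z_i],
\qquad
s_j(x)=\begin{cases}1-s(x),&\operatorname{Ldim}(V_j\cap V[x])=r-1,\\ s(x),&\text{otherwise.}\end{cases}
$$

Both objects stay fixed while $z_j$ remains in the net. We have $\operatorname{Ldim}(V_j)\le r-1$, so the two fibers of $V_j$ at $x$ cannot both have dimension $r-1$. Hence $s_j$ is an $(r-1)$-center of $V_j$. Furthermore,

$$
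\text{for every }x,\text{ at most one index }j\text{ has }s_j(x)\ne s(x). \tag{11}
$$

Indeed, two such indices $i<j$ would give subclasses $V_i\cap V[x]$ and $V_j\cap V[x]$ of dimension $r-1$ with opposite labels at $z_i$. Then $\operatorname{Ldim}(V[x])\ge r$, a contradiction.

By induction, fix a list of $K$ experts for every possible pair $(V_j,s_j)$. These experts are always evaluated on the entire history since the start of the grid, regardless of when $z_j$ enters a net.

*Allocating streams.* Each session runs $3QK$ streams. Each point $z_j$ of its net owns $K$ streams, which copy the experts for $(V_j,s_j)$. The point releases them when it leaves the net. Unowned streams predict $s(x_t)$.

By (11) and the induction hypothesis, the number of streams disagreeing with $s(x_t)$ in any round is at most

$$
K+Q\cdot K/Q=2K. \tag{12}
$$

Call a stream *clean for $I$* if it has disagreed with $s$ on at most $|I|/B$ of the rounds of $I$ so far. By (12), at most $2KB\le2KQ$ streams fail to be clean. When a node $I$ adds a point to the net, at most $(Q-1)K$ streams are already owned. We can therefore give the new point $K$ unowned streams that are clean for $I$, and we do so.

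*Accuracy.* Fix a node $I$ and a target $h\in V$. If a net meets $A_h$ and $z_j$ is its first point in $A_h$, then $h\in V_j$. There are three cases.

1. *The net meets $A_h$ when $I$ begins.* Its first point in $A_h$ remains throughout $I$. By induction, one of that point's streams makes at most $4(r-1)|I|/B$ errors on $I^-$.

2. *The initial net avoids $A_h$, but $I$ adds a point of $A_h$.* Let $z_j$ be the first such point. At the end of the preceding test of $I$, if any, $A_h$ avoided the net. So $h$ had then differed from $s$ on at most $|I|/B$ rounds of $I$. When $z_j$ is added, this count is at most $2|I|/B$. The streams given to $z_j$ are clean, so each has made at most $3|I|/B$ errors against $h$ in $I$. One of them makes at most $4(r-1)|I|/B$ further errors on $I^-$.

3. *The initial net and all points added by $I$ avoid $A_h$.* The last test shows that $h$ differs from $s$ on at most $|I|/B$ rounds of $I^-$. A stream that is clean at the end of $I^-$ makes at most $2|I|/B$ errors.

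In every case, some stream makes at most $(4r-1)|I|/B$ errors. Apply Lemma 8, letting idle banks predict $s(x_t)$. We obtain $3LQK=K_r$ experts with loss $4r/B$. By (12), at most $2KL\le K_r/Q$ of them disagree with $s(x_t)$ in any round. ∎

*Proof of the upper bounds in Theorem 2.* Let $B$ be the least power of $16$ with $B\ge64d/\delta$. Apply Proposition 12 with $V=\mathcal H$ and $r=d$. The loss is at most $\delta/16$, so Lemma 7 and (2) give

$$
N_{\rm bin}^{\rm win}(\mathcal H,\delta)\le5(3LQ)^d\log_2B.
$$

Put $\Lambda=D\log(D/\delta)$. Then $\lambda=O(\Lambda)$, $Q=O(B\Lambda^4)$, $LB=O(\Lambda/\delta)$, and $\log B=O(\Lambda)$. The bound is therefore at most $(C\Lambda^6/\delta)^d$. Fact 5(c) gives $\Lambda\le C^d\log(1/\delta)$, which proves the second term of the minimum.

For the first term, apply Theorem 1 with $p=1$ and $\varepsilon=\delta/336$. By (2) and Fact 5(a),(c),

$$
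N_{\rm bin}^{\rm win}(\mathcal H,\delta)\le(C/\delta)^{d+3}\,9^d\log^3(9^d/\delta).
$$

This is at most $(C/\delta)^{d+4}$ after increasing $C$. ∎

## 7 Matching Lower Bounds and Consequences

**Proposition 13.** *If $\operatorname{sfat}_{4\varepsilon}(\mathcal F^*)\ge n$, then $N_p^{\rm off}(\mathcal F,\varepsilon,2^n)\ge4\varepsilon^2n$.*

*Proof.* Take a shattered dual tree of depth $n$. List instances realizing its paths, from left to right, as $x_1,\ldots,x_T$, where $T=2^n$. Each internal vertex corresponds to a dyadic interval $I$, a function $f_I$, and a threshold $s_I$. We have $f_I\le s_I-2\varepsilon$ on the left half of $I$ and $f_I\ge s_I+2\varepsilon$ on the right half.

Let $\chi_I$ equal $-1$ on the left half, $+1$ on the right half, and $0$ elsewhere. Then $\sum_t\chi_I(t)f_I(x_t)\ge2\varepsilon|I|$. Every vector $g$ with $\|g-f_I\|_I\le\varepsilon$ consequently satisfies $\langle g,\chi_I\rangle\ge\varepsilon|I|$.

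The vectors $\chi_I$ are orthogonal to one another and to the constant vector. For a covering family $\mathcal G\subseteq[0,1]^T$, Bessel's inequality gives

$$
\varepsilon^2nT=\varepsilon^2\sum_I|I|
\le\sum_{g\in\mathcal G}\sum_I\frac{\langle g,\chi_I\rangle^2}{|I|}
\le\sum_{g\in\mathcal G}\sum_t\bigl(g_t-\tfrac12\bigr)^2\le\frac{|\mathcal G|\,T}4. \qquad∎
$$

Since $N^{\rm win}$ dominates both $N^{\rm off}$ and $N^{\rm dyn}$, this completes the proof of Theorem 1.

*Completion of the proof of Theorem 2.* Fact 5(a) supplies a class with $N_{\rm bin}^{\rm win}>(4\delta)^{-d}$. For the upper bound, use the first term of the minimum when $d\ge\sqrt{\log(1/\delta)}$, and the second otherwise. In both cases,

$$
\frac{\log N_{\rm bin}^{\rm win}(\mathcal H,\delta)}{d\log(1/\delta)}\le1+\frac{C}{\sqrt{\log(1/\delta)}}. \qquad∎
$$

*Proof of Theorem 3.* The first case follows from Theorem 2; a class of dimension zero needs one expert.

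Suppose that $\operatorname{Ldim}(\mathcal H)=\infty$. The dual dimension is then infinite by Fact 5(c), and Proposition 13 gives the lower bound $4\delta^2\lfloor\log_2T\rfloor$.

If the VC dimension is finite, take, for each $0\le k\le\lceil\log_2T\rceil$, two partitions into intervals of length $2^{k+1}$, offset by $2^k$. Every window with $2^{k-1}<|W|\le2^k$ lies in one of these intervals. Apply Haussler's lemma at accuracy $\delta/4$ on each interval, and concatenate the covers along each partition. This uses $O((C/\delta)^{\operatorname{VCdim}(\mathcal H)}\log T)$ vectors.

If the VC dimension is infinite, list $T$ shattered points. By Hoeffding's inequality, one vector is within Hamming distance $T/4$ of at most an $e^{-T/8}$ fraction of the labelings. Hence at least $e^{T/8}$ vectors are needed, and $2^T$ suffice. ∎

*Proof of Corollary 4.* The first inequality is immediate. For the second, put $\varepsilon=\delta/336$ and $N=N_{\rm bin}^{\rm dyn}(\mathcal H,\varepsilon)$. Assume that $N<\infty$ and $|\mathcal H|\ge2$.

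Any $k\ge2$ distinct hypotheses are distinguished by at most $k-1$ points. On those points, their pairwise normalized distances are at least $1/(k-1)$. Hence $N\ge\min\{|\mathcal H|,\lfloor1/(2\varepsilon)\rfloor\}$. If $N\ge|\mathcal H|$, the class itself is a window cover of size at most $N$. Otherwise $1/\varepsilon\le4N$.

On a random path of a shattered tree of depth $d$, the number of errors of any binary expert is binomial with parameters $d$ and $1/2$. Hence $N\ge e^{\operatorname{Ldim}(\mathcal H)/8}$, and Fact 5(c) gives $\operatorname{Ldim}(\mathcal H^*)\le N^C$. Since $N\ge2$, every factor in the upper bound of Theorem 1, with $p=1$, is at most a fixed power of $N$. Inequality (2) finishes the proof. ∎

## AI Disclosure

This manuscript, including its question and proofs, was produced by an AI system. It has not been independently refereed.

## References

[AAA+09] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

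[ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[BDR21] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[DGS15] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[FKT17] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*, 2017.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[HL26] P. Hatami and C. Lalov. Littlestone dimension and its dual. arXiv:2611.26721, 2026.

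[HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[HS09] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

[JN61] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 1961.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[QV19] M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

[RS14] A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

[ST26] S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
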